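# Iteration Counts for Branch and Bound with Fixed-size LMI Bounds on the $\mathbf H_\infty$-norm of Parameter-dependent Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For robustly stable linear systems with $m\ge2$ real interval parameters, we determine how far better LMI bounds can speed up the branch and bound computation of the maximum $\mathbf H_\infty$-norm to accuracy $\epsilon$. We allow every upper bound given by an LMI of fixed size that is affine in the output matrices and semialgebraic in the rectangle, the frequency and the level. For each such bound there is a bounded family of systems, of dimensions depending only on $m$, whose worst case requires order $\epsilon^{-(m-1)/2}$ rectangles under any branching rule. A sum-of-squares bound of fixed degree attains this order on every compact set of robustly stable systems. We also treat the minmax algorithm of Balemi and Balakrishnan, with midpoint bounds, two design parameters and $m$ uncertain ones. With each such upper bound its worst case is at least $\exp(c\,\epsilon^{-(m-1)/2})$ iterations, even when the lower-bounding subproblems are solved exactly.

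**Keywords:** Branch and bound algorithm, $\mathbf H_\infty$-norm, Linear matrix inequalities, Complexity lower bounds

## 1 Introduction

The systems studied here have the standard form

$$
\begin{aligned}
\dot x&=Ax+B_uu+B_ww,\\
y&=C_yx+D_{yu}u+D_{yw}w,\\
z&=C_zx+D_{zu}u+D_{zw}w,\\
u&=\Delta y,\qquad \Delta=\mathrm{diag}(q_1I_1,\dots,q_mI_m).
\end{aligned}\tag{1.1}
$$

The state has dimension $n$, the matrix $\Delta$ has size $p$, and $q$ ranges over a rectangle $\mathcal Q_{\rm init}\subset\mathbf R^m$. All rectangles have nonempty interior. Throughout, the system is *robustly stable*: it is well-posed and stable for every $q\in\mathcal Q_{\rm init}$. With $P_{\rm cl}(q)$ the transfer matrix from $w$ to $z$, put

$$f(q)=\|P_{\rm cl}(q)\|_\infty,\qquad \mathcal H_{\max}(\mathcal Q)=\max_{q\in\mathcal Q}f(q),\qquad \mathcal H_{\max}=\mathcal H_{\max}(\mathcal Q_{\rm init}).$$

When design parameters $\underline q$ are also present, $\mathcal H_{\rm minmax}=\min_{\underline q}\max_q f(\underline q,q)$.

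Balemi and Balakrishnan [1] compute these quantities by branch and bound. For $\mathcal H_{\max}$ they use a small gain bound and prove a gap of order $\mathrm{size}(\mathcal Q)^{1/2}$, where the size is the largest half-side. This guarantees $O(\epsilon^{-2m})$ iterations. They point out that sharper bounds may be substituted, and they defer the convergence proof for the minmax algorithm.

Many sharper bounds are available, almost all of them linear matrix inequalities (LMIs). They include scalings [2, 3], used with branching in [4], and sum-of-squares relaxations [5]. LMI relaxations are combined with subdivision in [6, 7, 8]. A gap quadratic in the size, the order familiar from the cluster problem [9], gives $O(\epsilon^{-m/2})$ iterations. We know of no better general count for such bounds.

Since the sum-of-squares hierarchy is asymptotically exact, one might expect its higher levels to push the exponent towards zero. We show that the exponent can be lowered to $(m-1)/2$ and no further, for the class of fixed-size LMI bounds defined in section 3.1 and $m\ge2$ (Theorems 3.1 and 3.2). We also show that no upper bound in this class makes the minmax algorithm of [1] polynomial in $1/\epsilon$ (Theorem 3.3).

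The lower bound builds on Scheiderer's theorem that cones of nonnegative polynomials in general have no LMI representation [10]. We borrow the factorization [12] and rescaling steps of that proof, in Fawzi's form [11]. Those results exclude a single exact LMI. Branch and bound has a continuum of LMIs at its disposal and chooses among them after seeing the system. We therefore need one example that defeats all of them, with an error of only second order.

Below, $c$ and $C$ are positive constants independent of $\epsilon$, which may change from line to line. The closed cube with center $b$ and half-side $r$ is $B(b,r)$.

## 2 The Branch and Bound Algorithms

### 2.1 The algorithm for maximization

The algorithm of [1] uses bounds $\Phi_{\rm lb}(\mathcal Q)\le\mathcal H_{\max}(\mathcal Q)\le\Phi_{\rm ub}(\mathcal Q)$ and keeps a partition of $\mathcal Q_{\rm init}$. Let $L$ and $U$ be the largest values of $\Phi_{\rm lb}$ and $\Phi_{\rm ub}$ on the partition. While $U-L>\epsilon$, a rectangle with $\Phi_{\rm ub}(\mathcal Q)=U$ is halved along a longest edge. The side ratios of the rectangles stay bounded under this rule.

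At termination the rectangles, including any that were pruned, cover $\mathcal Q_{\rm init}$ and satisfy

$$\Phi_{\rm ub}(\mathcal Q)\le\mathcal H_{\max}+\epsilon.\tag{2.1}$$

This remains true for every branching rule and every valid lower bound. A lower bound on the size of such covers therefore applies to all of these variants.

### 2.2 The algorithm for minmax problems

Here the design region is partitioned into rectangles $\underline{\mathcal Q}$. Each of them carries a *list*, which is a partition of the uncertainty region $\mathcal Q_{\rm init}$. Let $l(\underline{\mathcal Q})$ and $u(\underline{\mathcal Q})$ be the largest values, over the list, of the bounds $\Psi_{\rm lb}(\underline{\mathcal Q},\mathcal Q)$ and $\Psi_{\rm ub}(\underline{\mathcal Q},\mathcal Q)$. Put $L=\min l$ and $U=\min u$. While $U-L>\epsilon$, the algorithm of [1] does the following.

1. It picks a list with $l(\underline{\mathcal Q})=L$.
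2. In this list it halves a rectangle with the largest $\Psi_{\rm ub}$, along a longest edge.
3. It halves $\underline{\mathcal Q}$ along a longest edge and gives each half a copy of the list.

The lists form a binary tree, and a list of depth $D$ has exactly $D+1$ rectangles.

**Proposition 2.1** *Let there be $m\ge1$ uncertain parameters. Suppose $\Psi_{\rm ub}-\Psi_{\rm lb}\le\epsilon$ whenever both rectangles have size at most $\delta\le1/2$. Then the algorithm stops within $\exp(C\delta^{-m})$ iterations.*

**Proof:** The rectangle chosen in step 2 has $\Psi_{\rm ub}\ge U$ and $\Psi_{\rm lb}\le L$. So either it or $\underline{\mathcal Q}$ has size greater than $\delta$. Along one branch of the tree the first event occurs $O(\delta^{-m})$ times and the second $O(\log(1/\delta))$ times. The depth of the tree is therefore $O(\delta^{-m})$. ■

## 3 Bound Computations

### 3.1 LMI bounds

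Write $Z=[C_z\ \ D_{zu}\ \ D_{zw}]$. We call the remaining data of (1.1), including the dimensions and $\mathcal Q_{\rm init}$, the *frame*. For a fixed frame, $P_{\rm cl}(q)$ is linear in $Z$.

We call $\Phi_{\rm ub}$ an *LMI bound* if, for every robustly stable frame, there is a symmetric matrix $F(\mathcal Q,\omega,\gamma;Z,X)$ with the following properties.

**(L0)** The dimensions of $F$ and of the auxiliary variable $X$ depend only on the frame. $F$ is affine in $(Z,X)$, with coefficients that are semialgebraic functions of $(\mathcal Q,\omega,\gamma)$.

**(L1)** If $F\succeq0$ for some $X$, then $\sigma_{\max}(P_{\rm cl}(q)(j\omega))\le\gamma$ for all $q\in\mathcal Q$.

**(L2)** If $\Phi_{\rm ub}(\mathcal Q)<\gamma$, then for every real $\omega$ some $X$ gives $F\succeq0$.

Complex LMIs, equality constraints and strict inequalities can be written in this form. The variable $X$ may depend on $\omega$ in any way, and $F$ may depend on the frame in any way.

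The small gain bound of [1] is an LMI bound. So are its versions with constant or frequency-dependent $D$ and $(D,G)$ scalings, since there $Z$ enters only through the term $z^*z$, which a Schur complement makes affine. Multiplier and polynomial Lyapunov function relaxations of any fixed order also qualify, when written with the output matrices entering linearly. Tests that are affine in the input matrices instead are covered by transposing our examples.

Some restriction like affinity in $Z$ is unavoidable. The exact condition in (L1) is itself semialgebraic, so without one it would count as a $1\times1$ LMI.

### 3.2 Bounds for $\mathcal H_{\max}$

**Theorem 3.1** *For each $m\ge2$ there is a robustly stable frame with $\mathcal Q_{\rm init}=[-1,1]^m$ on which every LMI bound has the following properties.*

*(a) There is a bounded family of output matrices $Z_\epsilon$, $0<\epsilon\le\epsilon_0$, such that for $Z_\epsilon$ every cover of $\mathcal Q_{\rm init}$ by rectangles satisfying (2.1) has at least $c\,\epsilon^{-(m-1)/2}$ members.*

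*(b) If $m\ge3$, there is a single $Z$ for which every such cover has at least $c\,\epsilon^{-(m-2)/2}$ members, for all small $\epsilon$. For this $Z$ the cubes $\mathcal Q=[-h,h]^m$, $0<h\le1$, satisfy $\Phi_{\rm ub}(\mathcal Q)-\mathcal H_{\max}(\mathcal Q)\ge c\,h^2$.*

The output matrices and constants depend on the bound. The proof is in section 4.

We now define a bound that matches (a). Let

$$\chi(s,q)=\det\begin{bmatrix}sI-A&-B_u\Delta\\-C_y&I-D_{yu}\Delta\end{bmatrix},\qquad
M_\gamma(q,\omega)=|\chi(j\omega,q)|^2\begin{bmatrix}\gamma I&P_{\rm cl}(q)(j\omega)\\P_{\rm cl}(q)(j\omega)^*&\gamma I\end{bmatrix}.$$

By Cramer's rule, $\chi$ and $\chi P_{\rm cl}$ are polynomials of degree at most $n$ in $s$ and $p$ in $q$. Hence $M_\gamma$ is a Hermitian matrix polynomial of degree at most $2n$ in $\omega$ and $2p$ in $q$, and it is linear in $(\gamma,Z)$. Moreover, $f(q)\le\gamma$ if and only if $M_\gamma(q,\omega)\succeq0$ for all $\omega$.

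On a rectangle $\mathcal Q$, use the normalized coordinates $t\in[-1,1]^m$. For a vertex $v\in\{\pm1\}^m$ put $\Lambda_v(t)=\prod_i(1+v_it_i)/2$, and let $k=\max\{2p,8\}$. Let $\mathcal C$ be the cone of matrices $\sum_v\Lambda_v(t)S_v(t,\omega)$, where each $S_v$ is a sum of terms $G^*G$ with $G$ a complex matrix polynomial of degree at most $k$ in $t$ and $n$ in $\omega$. Define

$$\Phi_{\rm sos}(\mathcal Q)=\inf\{\gamma: M_\gamma\in\mathcal C\}.$$

This is a matrix sum-of-squares bound of the type in [5, 7]. Membership in $\mathcal C$ is a single LMI, with no frequency sweep. Since $|\chi|^2I\in\mathcal C$, feasibility is monotone in $\gamma$, so $\Phi_{\rm sos}$ is an LMI bound.

**Theorem 3.2** *Let $m\ge2$, and let $\mathcal S$ be a compact set of robustly stable systems with common dimensions, block structure and $\mathcal Q_{\rm init}$. Take $\Phi_{\rm ub}=\Phi_{\rm sos}$, and let $\Phi_{\rm lb}(\mathcal Q)$ be the largest value of $f$ at the center and the vertices of $\mathcal Q$. Then for every system in $\mathcal S$ and $0<\epsilon\le1$, the algorithm of section 2.1 stops within $C\epsilon^{-(m-1)/2}$ iterations, where $C$ depends only on $\mathcal S$.*

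The proof is in the appendix.

**Remark:** The systems of Theorem 3.1(a) lie in a compact set of this kind, so the exponent $(m-1)/2$ is optimal. Lemma A.2 and Theorem 3.1(b) also settle the gap exponent $1/2$ of [1, Proposition A.1]. It can be raised to $2$, and for $m\ge3$ no LMI bound raises it further.

### 3.3 Bounds for $\mathcal H_{\rm minmax}$

As in [1, section 3.4], we use *midpoint bounds*. The upper bound $\Psi_{\rm ub}(\underline{\mathcal Q},\mathcal Q)$ is $\Phi_{\rm ub}(\mathcal Q)$ for the system with $\underline q$ frozen at the center of $\underline{\mathcal Q}$. The lower bound freezes $q$ at the center $q^0$ of $\mathcal Q$ and satisfies

$$0\le\min_{\underline q\in\underline{\mathcal Q}}f(\underline q,q^0)-\Psi_{\rm lb}(\underline{\mathcal Q},\mathcal Q)\le C\,\mathrm{size}(\underline{\mathcal Q})^\alpha\tag{3.1}$$

with fixed $C$ and $0<\alpha\le1$. This allows the bound of [1] as well as exact minimization.

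**Theorem 3.3** *Let $m\ge2$ and let $\Phi_{\rm ub}$ be an LMI bound. There is a bounded family of robustly stable systems, one for each small $\epsilon$, with two design parameters and $m$ uncertain parameters, that has the following property. With midpoint bounds satisfying (3.1) uniformly on the family, the algorithm of section 2.2 needs at least $\exp(c\,\epsilon^{-(m-1)/2})$ iterations, however ties are broken.*

**Remark:** In Proposition 2.1, a uniform grid of mesh $\delta$ already gives accuracy $\epsilon$. With $\Phi_{\rm sos}$ and (3.1) we may take $\delta=c\,\epsilon^{1/\alpha}$, so this grid has only polynomially many cells. The exponential cost comes from the splitting rule.

### 3.4 Semialgebraic families

We use the following standard facts [14].

- First-order formulas over semialgebraic sets define semialgebraic sets, and choices from nonempty semialgebraic families can be made semialgebraically.
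- A semialgebraic function is smooth, to any fixed order, outside a set of lower dimension.
- Semialgebraic images and closures do not raise dimension.
- In a semialgebraic family of sets, the boundary of each member lies in the zero set of a nonzero polynomial whose degree is bounded over the family.

Both directions of our result rest on the next lemma. Its last step is the monotonicity argument used by Gromov [13].

**Lemma 3.4** *Let $\varphi(\theta,t)\in\mathbf R^N$ be semialgebraic for $\theta\in\Theta\subseteq\mathbf R^d$ and $t\in[-1,1]^e$. Let $\mathcal U_\theta$ be the space of bounded functions that are linear combinations of the components of $\varphi(\theta,\cdot)$. Fix $J\ge1$. There are points $b_0,\dots,b_d\in(-\frac12,\frac12)^e$ and constants $\tau,C>0$ with the following property. For each $\theta$ there is an $i$ such that every $g\in\mathcal U_\theta$ is $J$ times continuously differentiable on $B(b_i,\tau)$, with all derivatives of order at most $J$ bounded there by $C\sup|g|$.*

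**Proof:** By Auerbach's lemma there are $g_1,\dots,g_N\in\mathcal U_\theta$, some possibly zero, with $\sup|g_l|\le1$, such that every $g\in\mathcal U_\theta$ equals $\sum c_lg_l$ with $|c_l|\le\sup|g|$. This is a first-order condition, so we choose the $g_l$ semialgebraically in $\theta$. It suffices to bound their derivatives.

Call a point of the open cube *regular* if, in a neighborhood of it, every $g_l$ is $J+1$ times continuously differentiable and each derivative of order at most $J+1$ has constant sign ($+$, $-$ or $0$). The other points form a semialgebraic family of sets with empty interior. They therefore lie in the zero set of a polynomial $\pi_\theta$ of bounded degree. We choose $\pi_\theta$ semialgebraically, with coefficient vector of norm one.

The closure $\Pi$ of $\{\pi_\theta\}$ is compact and has dimension at most $d$. The tuples $(b_0,\dots,b_d)$ that consist of zeros of a single $\pi\in\Pi$ form a set of dimension at most

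$$d+(d+1)(e-1)<(d+1)e.$$

Choose a tuple outside this set. By compactness there is $\tau<1/4$ such that each $\pi\in\Pi$ has no zero on at least one of the cubes $B(b_i,2\tau)$. For $\pi=\pi_\theta$, all the derivatives above have constant sign on that cube.

If $G''$ has constant sign on $[-\delta,\delta]$, then $G'$ is monotone, so $\delta|G'(0)|\le2\sup|G|$. Apply this at most $J$ times along coordinate lines, with $\delta=\tau/J$. It bounds the derivatives of $g_l$ on $B(b_i,\tau)$ by $(2J/\tau)^J$. ■

## 4 Examples

### 4.1 A polynomial matrix

Fix $d$ and let $\nu=10(d+1)$. Let $\mathcal V$ be the space of real symmetric $\nu\times\nu$ matrices whose entries are quadratic forms in $\xi\in\mathbf R^3$.

**Proposition 4.1** *For $\theta$ in a semialgebraic set $\Theta\subseteq\mathbf R^d$, let*

$$\mathcal K_\theta=\{M\in\mathcal V: F(\theta;M,X)\succeq0\text{ for some }X\},$$

*where $F$ has fixed size and is affine in $(M,X)$, with coefficients semialgebraic in $\theta$. Suppose that $M(t,1)\succeq0$ for all $M\in\mathcal K_\theta$, $\theta\in\Theta$ and $t\in[-1,1]^2$. Then some $M_*\in\mathcal V$ is positive definite at every $\xi\ne0$ and lies in no $\mathcal K_\theta$.*

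**Proof:** *Factorization.* Discard the $\theta$ with $\mathcal K_\theta$ empty, and append a diagonal entry $1$ to $F$. Let $V(\xi)\in\mathbf R^{10}$ list the cubic monomials, and let $M_0,\dots,M_d$ be the $10\times10$ diagonal blocks of $M$. For $t\in[-1,1]^2$, the function $V(t,1)^TM_i(t,1)V(t,1)$ is linear in $M$ and nonnegative on the spectrahedron $\{(M,X):F\succeq0\}$.

Restrict to the affine hull of the spectrahedron, and compress $F$ to its range at a relative interior point. The LMI becomes strictly feasible. Semidefinite duality then gives a square matrix $Y_i(\theta,t)$ such that, on the spectrahedron,

$$V(t,1)^TM_i(t,1)V(t,1)=\mathrm{tr}(FY_iY_i^T)=\|F^{1/2}Y_i(\theta,t)\|_{\rm Frob}^2.\tag{4.1}$$

The appended entry absorbs the nonnegative constant in the duality relation. Choose the $Y_i$ semialgebraically. Apply Lemma 3.4 to all their entries, with $e=2$ and $J=4$, to obtain $b_0,\dots,b_d$.

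*Construction.* The Motzkin form

$$\mathfrak m(\xi)=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4+\xi_3^6-3\xi_1^2\xi_2^2\xi_3^2$$

is nonnegative, but $\mathfrak m(\xi_1,\xi_2,1)$ is not a sum of squares of polynomials [15]. For $0<\sigma\le1$ define the positive definite sextic forms

$$\mathfrak m_i^\sigma(\xi)=\mathfrak m(\xi_1-b_{i1}\xi_3,\ \xi_2-b_{i2}\xi_3,\ \sigma\xi_3)+\sigma^7|\xi|^6.$$

Write $\mathfrak m_i^\sigma=V^T\Gamma V$ with $\Gamma$ symmetric. Index the entries of $v\in\mathbf R^{10}$ by cubic monomials, and define $M_i^\sigma$ by

$$v^TM_i^\sigma(\xi)v=|\xi|^2v^T\Gamma v+K\sum_{\mu,j,l}(\xi_jv_{\mu\xi_l}-\xi_lv_{\mu\xi_j})^2,$$

where $\mu$ runs over the quadratic monomials and $j,l\in\{1,2,3\}$.

For $\xi\neq0$, the sum vanishes exactly when $v$ is a multiple of $V(\xi)$. Indeed, if $\xi_j\ne0$, its vanishing determines every entry of $v$ from $v_{\xi_j^3}$. For such $v\ne0$ the first term is positive. By compactness of the unit spheres, a large $K$ makes $M_i^\sigma(\xi)\succ0$ for all $\xi\ne0$. Also,

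$$V^TM_i^\sigma V=|\xi|^2\mathfrak m_i^\sigma.$$

Put $M^\sigma=\mathrm{diag}(M_0^\sigma,\dots,M_d^\sigma)$.

*Contradiction.* Suppose that every $M^\sigma$ lies in some $\mathcal K_{\theta(\sigma)}$. Along a sequence $\sigma\to0$, Lemma 3.4 selects the same index $i$. By (4.1),

$$(1+|t|^2)\,\mathfrak m_i^\sigma(t,1)=\sum_lg_l(t)^2\qquad\text{on }[-1,1]^2,$$

with a fixed number of terms. Each $g_l$ is a linear combination of entries of $Y_i(\theta(\sigma),\cdot)$.

The left side is bounded independently of $\sigma$. Hence so are the $g_l$, and so are their fourth derivatives on $B(b_i,\tau)$. Taylor's theorem gives

$$\sigma^{-3}g_l(b_i+\sigma t')=T_l(t')+O(\sigma),\qquad t'\in[-1,1]^2,$$

where $T_l$ is a polynomial of degree at most three that depends on $\sigma$.

The sum of the squares of the left sides converges uniformly to $(1+|b_i|^2)\,\mathfrak m(t',1)$. The $T_l$ are therefore bounded, and they converge along a subsequence. In the limit $\mathfrak m(t',1)$ is a sum of squares of polynomials, which is false. So some $M^\sigma$ serves as $M_*$. ■

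### 4.2 A transfer matrix

Take $d=2m+5$, $\nu=10(d+1)$ and $\mathcal Q_{\rm init}=[-1,1]^m$. Let $w$ and $z$ have dimension $\nu+1$, and let $a(s)=(1-s)/(1+s)$.

The state of our frame realizes $\hat w=(w,aw,\dots,a^4w)$. We set $y_i=(\hat w,q_1\hat w,\dots,q_m\hat w)$, where $q_l\hat w$ is read from the first block of $u_l=q_ly_l$. This interconnection is triangular and all poles are at $-1$, so the frame is robustly stable. Every real matrix polynomial of degree at most four in $a$ and two in $q$ is $P_{\rm cl}$ for a $Z$ that depends linearly on its coefficients.

Put $\psi=(a+a^{-1})/2$, so that $\psi(j\omega)=(1-\omega^2)/(1+\omega^2)$, and let

$$\xi(q,s)=\big(\ell_1(q)-\psi(s),\ \ell_2(q),\ \ell_3(q)\big),\qquad \ell_1=\frac1{2m^3}\sum_i i^2q_i,\qquad \ell_2=\sum_iq_i.$$

We consider two cases.

- **Case 1** ($m\ge2$): $\ell_3$ is a constant $\rho$.
- **Case 2** ($m\ge3$): $\ell_3=\sum_i iq_i$.

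For $M\in\mathcal V$ and real $\kappa,\eta,\lambda$, the frame realizes

$$P_{\rm cl}(q)=\mathrm{diag}\Big(a^2\big[I-\kappa\big(M(\xi)-\eta\,\xi_3^2I\big)\big],\ \ 1+\tfrac\lambda3\big(q_1-\tfrac13\big)\Big).\tag{4.2}$$

On the imaginary axis, $|a|=1$ and $\xi$ is real.

**Proposition 4.2** *Let $\Phi_{\rm ub}$ be an LMI bound, and consider Case $k$, $k\in\{1,2\}$. There are $M\in\mathcal V$ and $\kappa,\eta,c>0$ such that the following hold for all small $\rho>0$ and all $\lambda$.*

*(a) The first block of (4.2) has norm at most $1-\kappa\eta\rho^2$ in Case 1, and at most $1$ in Case 2.*

*(b) Every cover of $\mathcal Q_{\rm init}$ by rectangles with $\Phi_{\rm ub}(\mathcal Q)<1+\kappa\eta\rho^2$ has at least $c\rho^{-(m-k)}$ members.*

**Proof:** Let $\Theta\subset\mathbf R^{d}$ consist of the $\theta=(\mathcal Q,\omega,\rho,\kappa,\eta,\lambda)$ with $\mathcal Q\subseteq\mathcal Q_{\rm init}$, with $\rho,\kappa,\eta>0$, and with

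$$\xi(\mathcal Q,j\omega)\supseteq\rho\,\big([-1,1]^2\times\{1\}\big).\tag{4.3}$$

Let $\mathcal K_\theta$ be the set of $M$ for which the LMI of the bound is feasible for (4.2) at $(\mathcal Q,\omega,\gamma)$, where $\gamma=1+\kappa\eta\rho^2$. Since $Z$ is affine in $M$, this family has the form required in Proposition 4.1.

At $\xi=\rho(t,1)$ the first block equals $a^2[\gamma I-\kappa\rho^2M(t,1)]$. By (L1), every $M\in\mathcal K_\theta$ therefore satisfies $M(t,1)\succeq0$ on $[-1,1]^2$. Proposition 4.1 supplies $M=M_*$. By (L2), for all admissible values of the other parameters,

$$\Phi_{\rm ub}(\mathcal Q)\ge1+\kappa\eta\rho^2\quad\text{whenever (4.3) holds for some }\omega.\tag{4.4}$$

Now choose $\eta$ with $M_*(\xi)\succeq2\eta|\xi|^2I$. Choose $\kappa$ with $\kappa M_*(\xi)\preceq I$ on the bounded set of values that $\xi(q,j\omega)$ takes for $\rho\le1$. The matrix in square brackets in (4.2) then lies between $0$ and $(1-\kappa\eta|\xi|^2)I$. This proves (a).

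For (b), let $H=\{q\in\mathcal Q_{\rm init}:\ell_2=0,\ \ell_3=\rho\}$. It is cut out by $k$ nontrivial linear equations, and for small $\rho$ its $(m-k)$-dimensional volume is at least $c$. The coefficient matrices of $(\ell_2,\dots,\ell_{k+1})$ and of $(\ell_1,\dots,\ell_{k+1})$ have all maximal minors nonzero, because these are Vandermonde determinants up to nonzero factors.

Suppose that $q,q'\in\mathcal Q\cap H$ are at distance $R$. The $k$ equations express the $k$ largest coordinates of $q-q'$ through the others. So at least $k+1$ coordinates have magnitude at least $cR$. In those coordinates $\mathcal Q$ contains a cube of half-side $cR/2$ about $\bar q=(q+q')/2$. The image of this cube under $(\ell_1,\dots,\ell_{k+1})$ contains a cube of half-side $c'R$ about the image of $\bar q$.

Since $|\ell_1|\le1/2$, we can choose $\omega$ with $\psi(j\omega)=\ell_1(\bar q)$. Then $\xi(\bar q,j\omega)=(0,0,\rho)$, and (4.3) holds if $c'R\ge\rho$. By (4.4), each rectangle of the cover therefore meets $H$ in a set of diameter at most $\rho/c'$. Comparing volumes in $H$ proves (b). ■

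**Proof of Theorem 3.1:** Take $\lambda=0$, so that $\mathcal H_{\max}(\mathcal Q)=1$ for every $\mathcal Q$. Define $\rho$ by $\kappa\eta\rho^2=2\epsilon$. Case 1 of Proposition 4.2 gives (a).

In Case 2 the system does not depend on $\rho$, which gives the count in (b). Finally, in Case 2 the cube $[-h,h]^m$ satisfies (4.3) with $\omega=1$ and $\rho=ch$. So (4.4) gives the last assertion. ■

### 4.3 A minmax problem

**Proof of Theorem 3.3:** Use Case 1 with $\kappa\eta\rho^2=2\epsilon$. Put $\lambda=\underline q_1+\underline q_2$, with $\underline q\in[-1,1]^2$. The design parameters multiply a signal that feeds only the last output, so freezing them gives the frame of section 4.2. The scalar block of (4.2) is positive, and hence

$$f(\underline q,q)=\max\big\{f_0(q),\ 1+\tfrac\lambda3(q_1-\tfrac13)\big\},\qquad f_0\le1-2\epsilon.$$

It follows that $\mathcal H_{\rm minmax}=1$.

*Some list must become deep.* At termination $U\le L+\epsilon\le1+\epsilon$. So some list has $\Psi_{\rm ub}\le1+\epsilon$ on all its rectangles. By Proposition 4.2(b) it has at least $c\,\epsilon^{-(m-1)/2}$ of them. Hence at some iteration the algorithm picks a list of depth

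$$D\ge c\,\epsilon^{-(m-1)/2}.$$

We examine this iteration.

The chosen design rectangle has size at most $2^{(1-D)/2}$. For small $\epsilon$ its list has more than $2^{m-1}$ rectangles, so some cut along $q_1$ has been made. The list therefore contains one center with $q_1\ge1/2$ and one with $q_1<0$. At the center of the design rectangle, one of these two gives $f\ge1$. Since $f$ is Lipschitz in $\underline q$, (3.1) yields

$$L\ge1-C2^{-\alpha D/2}.\tag{4.5}$$

*Many other lists must be deep too.* Consider any list present at this iteration, of depth $D'$, whose design rectangle $\underline{\mathcal Q}$ has an interior point on the line $\lambda=0$. The vertices of $\underline{\mathcal Q}$, and the centers of the rectangles in its list, have coordinates in $2^{-D'}\mathbf Z$. So $\lambda$ takes both values $\pm2^{-D'}$ on $\underline{\mathcal Q}$, and every center has $|q_1-\frac13|\ge2^{-D'}/3$. Therefore

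$$L\le l(\underline{\mathcal Q})\le\max\{1-2\epsilon,\ 1-4^{-D'}/9\}.$$

For small $\epsilon$, (4.5) gives $L>1-2\epsilon$. Thus $4^{-D'}\le C2^{-\alpha D/2}$, and $\underline{\mathcal Q}$ has size at most $2^{(1-D')/2}\le C2^{-\alpha D/8}$.

These design rectangles cover all but finitely many points of the diagonal $\lambda=0$. There are therefore at least $c\,2^{\alpha D/8}$ of them. Each iteration adds one list, and the theorem follows. ■

## 5 Conclusions

For robustly stable systems with $m\ge2$ parameters, we have found what fixed-size LMI bounds satisfying (L0)–(L2) can achieve.

- For $\mathcal H_{\max}$, the best worst-case count over compact sets of systems has order $\epsilon^{-(m-1)/2}$, and a sum-of-squares bound of fixed degree attains it.
- For $m\ge3$, no such bound has a gap of order higher than two.
- With midpoint bounds, the minmax algorithm of [1] is exponential in a power of $1/\epsilon$ in the worst case, whichever such upper bound it uses.

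The results are asymptotic in $\epsilon$, and the constants are not explicit. They do not cover LMIs whose size grows with $1/\epsilon$, or tests that are not affine in the output or input matrices. For one fixed system our lower bound has exponent $(m-2)/2$, and we have not determined the best exponent in that setting.

## A Proof of convergence

We prove Theorem 3.2. All constants are uniform over $\mathcal S$, and levels $\gamma$ stay in a bounded interval. We suppress $\omega$, and matrix inequalities hold for all real $\omega$.

Put $E=(1+\omega^2)^nI$. Robust stability and compactness give $|\chi|^2I\succeq cE$. The derivatives of $M_\gamma$ and of $|\chi|^2I$ with respect to $q$ lie between $-CE$ and $CE$ on $\mathcal Q_{\rm init}$.

We use two published results.

- A Hermitian matrix polynomial in $\omega$ of degree at most $2n$ that is positive semidefinite on $\mathbf R$ equals $G^*G$, with $G$ square and of degree at most $n$ [16].
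- Within a fixed ball, the points at distance at most $r$ from the zero set of a nonzero polynomial of bounded degree have volume at most $Cr$ [17].

### A.1 Estimates on one rectangle

**Lemma A.1** *Let $T(\omega)$ and $R(t,\omega)$ be Hermitian polynomials of degree at most $2n$ in $\omega$, with $R$ of degree at most $k$ in $t$. If $\pm R\preceq T$ on $[-1,1]^m$, then $C_0T+R\in\mathcal C$, where $C_0$ depends only on $m$ and $k$.*

**Proof:** Each coefficient $R_\beta$ of $R=\sum_\beta R_\beta t^\beta$ is a fixed linear combination of values of $R$ on the cube. Hence $\pm R_\beta\preceq CT$. Now

$$CT+R_\beta t^\beta=\tfrac12(1+t^\beta)(CT+R_\beta)+\tfrac12(1-t^\beta)(CT-R_\beta),$$

and both matrix factors have the form $G^*G$. For the scalar factors we use

$$1\pm t^\beta=\tfrac12(1\pm t^\beta)^2+\tfrac12(1-t^{2\beta}).$$

The term $1-t^{2\beta}$ telescopes into terms $\mu(t)^2(1-t_i^2)$, with monomials $\mu$ of degree less than $|\beta|$. Finally,

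$$1-t_i^2=\tfrac12(1-t_i)(1+t_i)^2+\tfrac12(1+t_i)(1-t_i)^2,$$

and both $1$ and $(1\pm t_i)/2$ are sums of the $\Lambda_v$. Summing over $\beta$ proves the lemma. ■

On a rectangle of size $h$, the matrix $|\chi|^2I$ differs from its value at the center by at most $ChE$. So Lemma A.1 gives $|\chi|^2I-cE\in\mathcal C$ once $h\le h_0$, for a constant $h_0>0$. For such rectangles and $\zeta\ge0$,

$$M_\gamma+\zeta E\in\mathcal C\quad\Longrightarrow\quad\Phi_{\rm sos}(\mathcal Q)\le\gamma+C\zeta.\tag{A.1}$$

The next estimate is of a familiar kind.

**Lemma A.2** *If $h=\mathrm{size}(\mathcal Q)\le h_0$, then $\Phi_{\rm sos}(\mathcal Q)-\Phi_{\rm lb}(\mathcal Q)\le Ch^2$.*

**Proof:** Take $\gamma=\Phi_{\rm lb}(\mathcal Q)$. The vertex interpolant $\sum_v\Lambda_v(t)M_\gamma(v)$ lies in $\mathcal C$. Interpolation reproduces affine functions, so the interpolant differs from $M_\gamma$ by a polynomial of degree at most $k$ that lies between $\pm Ch^2E$. Apply Lemma A.1 and (A.1). ■

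By Theorem 3.1(b), this order cannot be improved on all rectangles. It can be improved on most of them.

**Lemma A.3** *Suppose $f\le\gamma$ on $B(q^0,r)\subseteq\mathcal Q_{\rm init}$. Then there is a point $q^*\in B(q^0,r/2)$ such that every rectangle $\mathcal Q$ with center $q^*$ and size $h\le c_0r$ satisfies*

$$\Phi_{\rm sos}(\mathcal Q)\le\gamma+Ch^5/r^3.$$

*Here $c_0>0$ is a constant.*

**Proof:** Write $M=M_\gamma$. On $B(q^0,r)$ factor $M(q)=G(q)^*G(q)$, with $G$ of degree at most $n$ in $\omega$. We choose the coefficients of $G$ semialgebraically in $q$ and in $\theta=(\text{system matrices},\gamma,q^0,r)$, over all $\theta$ for which $M\succeq0$ on the cube. These coefficients are bounded on the cube, because $M$ is.

Apply Lemma 3.4, with $J=5$, to their real and imaginary parts, regarded as functions of $(q-q^0)/r$. Let $q^*=q^0+rb_i$ for the index $i$ that it selects, and put

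$$T=M(q^*)+r^2E.$$

We first compare $M$ with $T$, as in Glaeser's inequality. The matrix $M$ is positive semidefinite at the points at distance $r/2$ from $q^*$ along each coordinate axis. Taylor's theorem therefore gives $\pm r\,\partial_lM(q^*)\preceq CT$ for every $l$. A second application gives

$$\pm\big(M(q)-M(q^*)\big)\preceq C\,\frac{|q-q^*|}{r}\,T\qquad\text{on }B(q^0,r).\tag{A.2}$$

In particular, $|G(q)v|\le C(v^*Tv)^{1/2}$ on that cube, for every $\omega$ and every complex vector $v$.

For fixed $\omega$ and $v$, the real and imaginary parts of the entries of $G(q)v$ belong to $\mathcal U_\theta$. Let $\tilde G$ be the Taylor polynomial of $G$ at $q^*$, of degree four in $q$, and put $\zeta=(h/r)^5$. If $c_0\le\tau$, Lemma 3.4 gives

$$|(G-\tilde G)v|\le C\zeta\,(v^*Tv)^{1/2}\qquad\text{on }\mathcal Q.$$

Hence $\pm(M-\tilde G^*\tilde G)\preceq C\zeta T$ on $\mathcal Q$. This difference is a polynomial of degree at most $k$ in $q$, so Lemma A.1 yields

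$$M+C_1\zeta T\in\mathcal C.\tag{A.3}$$

For small $c_0$, (A.2) and Lemma A.1 also yield

$$2M+2r^2E-T=T+2\big(M-M(q^*)\big)\in\mathcal C.\tag{A.4}$$

Adding $C_1\zeta$ times (A.4) to (A.3) gives

$$(1+2C_1\zeta)M+2C_1\zeta r^2E\in\mathcal C.$$

Since $r$ is bounded, a small $c_0$ also ensures $h\le h_0$. Divide by $1+2C_1\zeta$ and apply (A.1). ■

### A.2 $\mathcal H_{\max}$ convergence

**Proof of Theorem 3.2:** Every rectangle that the algorithm splits satisfies

$$\Phi_{\rm sos}(\mathcal Q)\ge\mathcal H_{\max},\qquad\Phi_{\rm sos}(\mathcal Q)-\Phi_{\rm lb}(\mathcal Q)>\epsilon.\tag{A.5}$$

Only boundedly many rectangles have size greater than $h_0$. By Lemma A.2, the other split rectangles have size $h\ge c\sqrt\epsilon$.

Fix a shape, that is, a vector of side lengths, with size $h$ in this range. Let $\mathcal Q_q$ be the rectangle of this shape with center $q$, and define

$$S(\gamma)=\{q:\ \mathcal Q_q\subseteq\mathcal Q_{\rm init},\ \ f(q)\le\gamma,\ \ \Phi_{\rm sos}(\mathcal Q_q)>\gamma+\epsilon/3\}.$$

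The center of a split rectangle of this shape lies in $S(\mathcal H_{\max})\cup S(\mathcal H_{\max}-\epsilon/2)$. Indeed, if it is not in the first set, then $\Phi_{\rm sos}\le\mathcal H_{\max}+\epsilon/3$. By (A.5) we then have $f<\mathcal H_{\max}-2\epsilon/3$ at the center and $\Phi_{\rm sos}\ge\mathcal H_{\max}$, so the center is in the second set.

Let

$$r=Kh\,(h^2/\epsilon)^{1/3}.$$

For a large constant $K$ we have $h\le c_0r$ and $Ch^5/r^3=C\epsilon/K^3\le\epsilon/3$. Then $S(\gamma)$ contains no cube of half-side $r$. Otherwise the point $q^*$ of Lemma A.3 would lie in $S(\gamma)$ and violate its last defining inequality. Every point of $S(\gamma)$ is therefore within distance $Cr$ of the boundary of $S(\gamma)$.

The sets $S(\gamma)$ belong to one semialgebraic family, parametrized by the system, the shape, $\gamma$ and $\epsilon$. So this boundary lies in the zero set of a nonzero polynomial of bounded degree. By [17], the split rectangles of the given shape have total volume at most $Cr$. They have disjoint interiors, and each has volume at least $ch^m$. Their number is thus at most

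$$Crh^{-m}=C\epsilon^{-1/3}h^{5/3-m}.$$

The side ratios are bounded, and each side is an initial side divided by a power of two. Hence each range of sizes $(h/2,h]$ contains boundedly many shapes. Since $m\ge2$, the sum over dyadic $h\ge c\sqrt\epsilon$ is geometric, and it is at most

$$C\epsilon^{-1/3}\epsilon^{(5/3-m)/2}=C\epsilon^{-(m-1)/2}.\qquad■$$
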